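# Influence Maximization Beyond 1−1/e: A Square-Root Gain in the Seed Fraction under Independent Cascading

Claude

*Autonomous unpublished manuscript*

**Abstract**—A campaign in a social network of $N$ users can usually seed only a fraction $q$ of them. Wu et al. proposed a collective influence algorithm for this problem under the independent cascading (IC) model, and stated an approximation ratio of $(1-\Theta(1/N))(1-1/e)$. For fixed $q$, the best ratio known to us on general networks is $1-1/e+\Theta(q)$. We give a randomized algorithm with ratio $1-1/e+q^{1/2+o(1)}$, where $o(1)$ refers to $q\to0$. It applies to every directed IC network with arbitrary edge probabilities. Its running time is polynomial, and nearly linear for each fixed $q$. Assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we show that the exponent $1/2$ is optimal, and that only a gain of $O(q)$ is possible in the more general triggering model. The analysis combines the positive correlation of IC cascades with a notion of collective influence for tuples of users.

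**Index Terms**—Social network, influence maximization, collective influence, approximation ratio

## 1 Introduction

Mobile advertising and viral marketing start from a few paid users and rely on word of mouth to reach the others. Kempe et al. [2] formalized the choice of these users as *influence maximization* (IM). They showed that greedy selection approaches the ratio $1-1/e$, and this constant is optimal when the budget is unrestricted [4].

Wu et al. [1] describe the budget by the seed fraction $q=k/N$, where $k$ is the number of seeds. Their algorithm CIM-SS repeatedly seeds the user of largest *collective influence* (CI), a weighted count of non-backtracking paths. Their guarantee for seed selection [1, Section 4.3.2] is the ratio $(1-\Theta(1/N))(1-1/e)$ in time $O(kN(N+|E|))$. It is derived through an eigenvalue surrogate for locally tree-like networks. They also analyze the convergence of an embedding, used in a faster variant that has no approximation guarantee. We improve the seed selection guarantee and do not use the embedding.

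Once $q$ is a parameter, $1-1/e$ is no longer a barrier, because general submodular optimization gains an additional $\Theta(q)$ [9], [10]. Does the structure of a cascade allow more? We show that it does. Our contributions are as follows.

1) On every IC network we achieve the ratio $1-1/e+\sqrt q\,e^{-O((\ln\ln(16/q))^2)}$ in time $O(|E|)+q^{-O(1)}N\log^2N$ (Theorem 1).

2) For every budget this gives the ratio $1-1/e+N^{-1/3-o(1)}$ in polynomial time (Corollary 1).

3) Assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, for each small fixed $q$ the gain over $1-1/e$ is $O(\sqrt{q\ln(1/q)})$ under IC and $O(q)$ under the triggering model (Theorem 2).

The results are asymptotic. The constants are large, so our gain exceeds that of [9] only when $q$ is below a small absolute constant. Unlike CIM-SS, the algorithm is randomized, and its time bound is better only when $q$ is not too small in terms of $N$. We report no experiments.

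Section 2 reviews earlier work, and Section 3 states the results. Section 4 designs the algorithm, and Section 5 analyzes it. Section 6 proves the hardness results, and Section 7 concludes.

## 2 Background and Related Works

Most provable IM algorithms run the greedy rule [3] on sampled reverse reachable sets [5], [6]. Seddighin [7] and Zhang [8] recently obtained the ratio $1-1/e-\varepsilon$ in nearly linear time for every budget. Our sampling step borrows the idea of capping searches from these works, and that of hitting large reachable sets with random seeds from [8].

Several results exceed $1-1/e$. With exact influence values, greedy achieves $1-(1-1/k)^k=1-1/e+\Theta(1/k)$ [3]. The closest result to ours is by Filmus, Schwartz and Smal [9], building on [10]. For fixed $q$ they obtain $1-(1-q)^{1/q}=1-1/e+\Theta(q)$ for every monotone submodular function, and they show that this is optimal in the value oracle model when $1/q$ is an integer. Their refinement for coverage functions has the same order as $q\to0$. Other improvements restrict the instance, to undirected networks [11] or to coverage by sets of bounded size [12]. We restrict neither the topology nor the sizes of cascades.

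Collective influence originates with Morone and Makse [13]. Our version concerns tuples of users and appears only in the analysis. The exponential relaxation that we optimize is that of Dughmi, Roughgarden and Yan [15]. Barak et al. [14] gain an inverse square root for certain constraint problems of bounded degree, by fixing some variables at random and correlating the others with them. We follow that plan, but must also handle a budget, overlapping seeds and random cascades. Our hardness proof combines the test of Austrin and Mossel [21] with subsampling in the style of Trevisan [23].

## 3 Problem Formulation

A network is a simple directed graph $G=(V,E)$ with $N=|V|\ge2$ and weights $w_{uv}\in[0,1]$. We use the live-edge form of the IC model [2].

**Definition 1 (IC model).** Each edge $(u,v)$ is live independently with probability $w_{uv}$. The influence $Q(S)$ of $S\subseteq V$ is the expected number of users reachable from $S$ along live edges, including $S$ itself.

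In the *triggering model* [2], each user instead draws its set of live incoming edges from an arbitrary distribution, independently of the other users. We assume that these distributions are listed explicitly.

**Problem Formulation.** Given an integer $1\le k\le N$, put $q=k/N$. Find $S$ with $|S|\le k$ whose influence approximates $\mathrm{OPT}=\max_{|S|\le k}Q(S)$.

**Theorem 1.** *There are an absolute constant $C$ and a randomized algorithm with the following property. On every IC network and for every $k$, the algorithm returns at most $k$ seeds $S$ such that, with probability at least $1-1/N$,*
$$Q(S)\ge\Big(1-\frac1e+\sqrt q\;e^{-C(\ln\ln(16/q))^2}\Big)\mathrm{OPT}.$$
*Its running time is $O(|E|)+q^{-O(1)}N\log^2N$, with unit-cost real arithmetic.*

**Corollary 1.** *For every budget, the same algorithm has ratio at least $1-1/e+N^{-1/3-o(1)}$.*

**Theorem 2.** *Assume the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There are absolute constants $C',q_0>0$ such that, for each fixed rational $0<q\le q_0$, no randomized polynomial-time algorithm achieves with probability $2/3$ the ratio*

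*(a) $1-1/e+C'\sqrt{q\ln(1/q)}$ under IC, even if all weights equal 1;*

*(b) $1-1/e+C'q$ under the triggering model.*

A proof of the conjecture [19] was announced in [24]. We keep it as a hypothesis. Influence is a weighted coverage function in both models, so part (b) shows that Theorem 1 needs more than coverage structure.

**Notation.** For $x\in\mathbb R_{\ge0}^V$, write $x(R)=\sum_{u\in R}x_u$ and $|x|=x(V)$. Let $C_0\ge32$ be a large absolute integer, chosen at the end, and set
$$\ell=\lceil\log_2(1/q)\rceil+C_0,\quad \varepsilon=2^{-\ell},\quad J=\lceil\log_2\ell\rceil+1,\quad L=\lceil2/(\varepsilon q)^2\rceil,\quad \tau=\tfrac14 .$$
Then $2J\le\ell\le2^{J-1}$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants that do not depend on $C_0$.

## 4 Two-Stage Seed Selection

### 4.1 Local Samples

For each user $v$, called a *root*, run $L$ independent backward searches from $v$ along live edges. Stop a search once it has found $L$ users. Let $R_v$ be a uniformly random one of the resulting $L$ sets, so that $v\in R_v$. Let $\mu$ be the sum over $v$ of the distributions of $R_v$, and put
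$$f(S)=\mu(R\cap S\neq\emptyset).$$
This function is monotone and submodular. Let $O$ maximize $f$ among sets of size $k$, and put $M=f(O)$ and $B=M/k$. Then $k\le M\le N$. Submodularity gives $f(A)\le M\max\{1,|A|/k\}$ for every $A$.

**Lemma 1.** *With probability at least $1-1/(2N)$, the following hold.*

*(i) $Q(S)\ge f(S)-\varepsilon k$ for all $S$, and $\mathrm{OPT}\le(1+3\varepsilon)M$.*

*(ii) For all $S,S'\subseteq V$,*
$$\sum_v\big(\Pr[R_v\text{ meets }S]\Pr[R_v\text{ meets }S']-\Pr[R_v\text{ meets both}]\big)_+\le5\xi,$$
*where $\xi=\mu(|R|=L)+2\varepsilon k$.*

*Proof.* Let $\hat h_v(S)=\Pr[R_v\text{ meets }S]$. Let $\tilde h_v(S)$ and $h_v(S)$ be the corresponding true probabilities for a stopped and an unstopped search.

Fix $S$ and one sign for each root. By Hoeffding's inequality, the signed sum of the differences $\hat h_v(S)-\tilde h_v(S)$ exceeds $\varepsilon k$ with probability at most $e^{-2\varepsilon^2q^2NL}\le e^{-4N}$. The same bound applies to the event that $\mu(|R|=L)$ falls $\varepsilon k$ below its mean. Outside these $4^N+1$ events, every $S$ satisfies
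$$\sum_v|\hat h_v(S)-\tilde h_v(S)|\le\varepsilon k,\qquad \sum_v|\hat h_v(S)-h_v(S)|\le\xi .$$

Since $h_v\ge\tilde h_v$, the first part of (i) follows. For the second, let $S^*$ be optimal for $Q$, and let $A$ contain each user independently with probability $\varepsilon q$. The set $A$ misses a given set of size $L$ with probability at most $\varepsilon q$. Hence
$$\mathrm{OPT}\le\mathbb E f(S^*\cup A)+2\varepsilon k\le(1+\varepsilon)M+2\varepsilon k .$$

Harris's inequality [16] states that increasing events of independent bits are nonnegatively correlated. It gives $h_v(S)h_v(S')\le h_v(S)+h_v(S')-h_v(S\cup S')$. Replacing these five quantities by their empirical values proves (ii). □

From now on we fix samples satisfying Lemma 1.

### 4.2 Surplus of a Partial Solution

Put $\beta=1-e^{-\tau}$ and $\lambda=e^{-\tau}B$. The *surplus* of a set $A$ of any size is
$$\Lambda(A)=f(A)-\beta M-\lambda(|A|-\tau k).$$
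The procedure $\mathrm{Complete}(A)$ returns $k$ seeds. If $|A|\le k$, it adds users greedily. Otherwise it orders $A$ and keeps the $k$ users with the largest marginal gains in that order.

**Lemma 2.** *If $\Lambda(A)\ge0$, then $S=\mathrm{Complete}(A)$ satisfies $f(S)\ge(1-1/e)M+\min\{\Lambda(A)/e,\ M/8\}$.*

*Proof.* Let $t=|A|/k$ and $T(t)=\beta+e^{-\tau}(t-\tau)$, so that $f(A)=MT(t)+\Lambda(A)$. The line $T$ is tangent to the concave function $1-e^{-t}$, so it lies above it.

If $t\le1$, each greedy step multiplies $M-f$ by at most $1-1/k$. Thus
$$M-f(S)\le e^{t-1}\big(Me^{-t}-\Lambda(A)\big)\le(M-\Lambda(A))/e .$$
If $t>1$, submodularity and $T(0)\ge0$ give $f(S)\ge f(A)/t\ge e^{-\tau}M\ge(1-1/e+1/8)M$. □

For $H\subseteq V$ and $y\in[0,1]^V$, define the following concave functions of $y$:
$$F_H(y)=\int\big(1-\mathbf 1[R\cap H=\emptyset]\,e^{-y(R)}\big)\,d\mu,\qquad F=F_\emptyset,$$
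$$\Lambda(H,y)=F_H(y)-\beta M-\lambda(|H|+|y|-\tau k).$$

Add each user $u$ to $H$ independently with probability $1-e^{-y_u}\le y_u-y_u^2/3$. The resulting set $A$ has $\mathbb Ef(A)=F_H(y)$. The procedure $\mathrm{Round}(H,y)$ derandomizes this step by conditional expectations of $f(A)-\tilde\lambda|A|$, where $\tilde\lambda$ is a guess for $\lambda$. If $|\tilde\lambda-\lambda|\le\varepsilon q$, its output satisfies
$$\Lambda(A)\ge\Lambda(H,y)+\tfrac\lambda3\|y\|_2^2-\varepsilon k. \tag{1}$$

Let $X=\{y\in[0,1]^V:|y|=\tau k\}$. The same random set shows that $F(y)\le5M/4$ on $X$.

### 4.3 Algorithm Design

To *solve* a concave program with objective $\Phi$ means to find a feasible $y$ with $\langle\nabla\Phi(y),y'-y\rangle\le\varepsilon k$ for all feasible $y'$. Such a point is within $\varepsilon k$ of the maximum.

**Algorithm 1.**

1. Draw the samples of Section 4.1. Solve $\max_XF$, obtaining $x^0$.

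2. For each root $v$, let $\mathcal E_v$ be the event $|x^0(R_v)-\tau|<\tau/2$, and let $p_v=\Pr[\mathcal E_v]$. Define the *core*
$$C_v=\{u:\Pr[u\in R_v\mid\mathcal E_v]\ge1-1/(2J)\},$$
with $C_v=\emptyset$ if $p_v=0$. Put $U=\{v:p_v\ge1/2\}$.

3. Solve $\max_X\Psi$, obtaining $x$, where
$$\Psi(y)=F(y)-y(V\setminus U)-\sum_vp_v^2\,(\tau-y(C_v))_+^2 .$$

4. Draw $\lceil3\ln(2N)/(\varepsilon q)\rceil$ independent sets $H$. Each contains every user $u$ independently with probability $1-(1-x_u/(2J))^J$.

5. For each multiple $\tilde\lambda$ of $\varepsilon q$ in $[0,1/q]$, form the *candidates* $\mathrm{Round}(\emptyset,x^0)$ and $\mathrm{Round}(\emptyset,x)$. For each $H$, also solve $\max_{y\in[0,1]^V}(F_H(y)-\tilde\lambda|y|)$ and form the candidate $\mathrm{Round}(H,y)$.

6. Apply Complete to every candidate and to $\emptyset$. Return the result with the largest value of $f$.

**Complexity.** After $O(|E|)$ preprocessing, the live incoming edges of a user can be generated in $O(\log N)$ time each. To do so, list the edges of weight 1 separately and use binary search on the prefix products of $1-w_{uv}$ for the others. A stopped search sees at most $L^2$ live edges.

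All sampled sets and cores have size $O(L)$. Each of our objectives therefore has second derivative $O(NL^2)$ in absolute value along any feasible segment parametrized by $[0,1]$. With such a bound $K$, the Frank–Wolfe method meets the stopping condition above in $O(1+K/(\varepsilon k))$ iterations [18, Theorem 2]. Here that is $q^{-O(1)}$ iterations.

An iteration, a call to Round, and a call to Complete with a heap each take $q^{-O(1)}N\log N$ time. There are $q^{-O(1)}\log N$ candidates, which gives the time bound in Theorem 1.

## 5 Performance Analysis

Let $\Lambda^*$ be the largest surplus of a candidate, and put
$$g=\Lambda^*+4\varepsilon M .$$
Our goal is a lower bound on $g$. Some guess $\tilde\lambda$ is within $\varepsilon q$ of $\lambda$, so (1) applied to $x^0$ and to $x$ gives
$$\max_XF\le\beta M+g,\qquad F(x)-\beta M+\tfrac\lambda3\|x\|_2^2\le g. \tag{2}$$
Since $F(\tau\mathbf 1_O)\ge\beta M$, we also have $\Lambda^*\ge-2\varepsilon k$. Hence $g\ge\varepsilon M\ge\varepsilon k$.

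Let $Z(H)=\max_{y\in[0,1]^V}\Lambda(H,y)$. We have $Z\le N$ and $\mathbb EZ\ge-N$, so one draw of $H$ has $Z\ge\mathbb EZ-\varepsilon k$ with probability at least $\varepsilon q/3$. Step 4 thus contains such a draw with probability at least $1-1/(2N)$, and we assume that it does. Guessing $\lambda$, solving and rounding each lose at most $\varepsilon k$. Therefore
$$\mathbb EZ\le g. \tag{3}$$

### 5.1 Features of Networks with Small Surplus

Write $n(R)=|R\cap O|$.

**Lemma 3.** *We have $\mu(n\ge2)\lesssim g$ and $\xi\lesssim g$. If $y\in X$ satisfies $F(y)\ge\beta M-\gamma$ with $\gamma\ge0$, then*
$$\mu\big(|y(R)-\tau n(R)|\ge\tau/2\big)\lesssim g+\gamma,\qquad \mu\big(y(R)>1/2\big)\lesssim g+\gamma .$$

*Proof.* The first claim follows from (2) and
$$F(\tau\mathbf 1_O)\ge\beta M+(e^{-\tau}-e^{-2\tau})\,\mu(n\ge2).$$
Next, apply (2) to the midpoint of $y$ and $\tau\mathbf 1_O$. This gives
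$$\frac12\int\big(e^{-y(R)/2}-e^{-\tau n(R)/2}\big)^2d\mu=F\Big(\frac{y+\tau\mathbf 1_O}2\Big)-\frac{F(y)+F(\tau\mathbf 1_O)}2\le g+\frac\gamma2 .$$
When $n(R)\le1$ and $|y(R)-\tau n(R)|\ge\tau/2$, the integrand is at least a positive constant. Together with the first claim, this proves both bounds for $y$.

Finally, take $y=(1-\varepsilon)\tau\mathbf 1_O+\varepsilon\tau q\mathbf 1_V\in X$. Concavity allows $\gamma=\varepsilon M\le g$. Every set of size $L$ has $y(R)>1/2$, so $\xi\lesssim g$. □

The next lemma uses the independence of the edges, through Lemma 1(ii). If several users of $O$ share the task of reaching a root, they must sometimes reach it together, and Lemma 3 limits how often this happens.

**Lemma 4.** *We have $\sum_vp_v\ge M-O(g)$, $\ |O\setminus U|\lesssim g$, and*
$$\sum_{v:\,C_v\cap O=\emptyset}p_v^2\lesssim Jg .$$

*Proof.* Split $O$ uniformly at random into $O_1$ and $O_2$. Let $\delta'_v$ be the expectation of the $v$th summand in Lemma 1(ii) for this pair. Put
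$$\delta_v=\Pr[\mathcal E_v\,\triangle\,\{n(R_v)=1\}]+\Pr[n(R_v)\ge2]+\delta_v' .$$
Lemma 3, applied to $x^0$ with $\gamma=\varepsilon k$, gives $\sum_v\delta_v\lesssim g$.

We have $\Pr[n(R_v)\ge1]\le p_v+\delta_v$, and summing over $v$ proves the first claim. For $v\in O$ the left side equals 1. Thus $v\in O\setminus U$ forces $\delta_v>1/2$, which proves the second claim.

Now suppose that $C_v\cap O=\emptyset$. We show that $p_v^2\le32J\delta_v$. This is immediate if $\delta_v\ge p_v/(4J)$, so assume otherwise. Put $\pi_o=\Pr[\mathcal E_v,\ R_v\cap O=\{o\}]$ and $\pi=\sum_{o\in O}\pi_o$. Then
$$\pi>\Big(1-\frac1{4J}\Big)p_v,\qquad \max_o\pi_o<\Big(1-\frac1{2J}\Big)p_v .$$
The set $R_v$ meets $O_i$ with probability at least $\sum_{o\in O_i}\pi_o$. If it meets both parts, then $n(R_v)\ge2$. Averaging over the split gives
$$\delta_v\ge\frac14\Big(\pi^2-\sum_o\pi_o^2\Big)\ge\frac\pi4\big(\pi-\max_o\pi_o\big)\ge\frac{p_v^2}{32J}.\qquad\square$$

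Lemma 4 shows that $\Psi(\tau\mathbf 1_O)\ge\beta M-O(Jg)$. The same bound therefore holds for $\Psi(x)$. Together with (2) and Lemma 3, it implies
$$\beta M-F(x),\quad x(V\setminus U),\quad \sum_vp_v^2(\tau-x(C_v))_+^2,\quad \mu(x(R)>1/2)\ \ \lesssim\ Jg. \tag{4}$$

Let $V_{\rm hi}=\{u:x^0_u\le1/2,\ \partial_uF(x^0)>10B\}$. Call a root $v$ *bad* if at least one of the following holds:
$$x(C_v)<1/8,\qquad \Pr[x(R_v)>1/2\mid\mathcal E_v]>1/4,\qquad C_v\cap V_{\rm hi}\ne\emptyset .$$
Roots with $p_v=0$ are bad by the first condition. Call $v$ *light* if $p_v<M/(4N)$, and *good* if it is neither bad nor light. Put $\Delta=20B$.

Tuples of users may have repeated entries. For a tuple $s$, we write $s\subseteq R$ if all its entries lie in $R$.

**Lemma 5.** *We have $\sum_{v\text{ bad}}p_v^2\lesssim Jg$. Every user $u$ satisfies $\sum_{v\text{ good}:\,u\in C_v}p_v\le\Delta$. Every good root $v$ satisfies $1/8\le x(C_v)\le1$ and $p_v\ge2^{-\ell}\Delta$, and*
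$$\Pr[s\subseteq R_v,\ x(R_v)\le1/2]\ge p_v/4\quad\text{for every tuple }s\subseteq C_v\text{ of length at most }J. \tag{5}$$

*Proof.* On $\mathcal E_v$ we have $x^0(R_v)<3/8$, and so $e^{-x^0(R_v)}>2/3$. Hence every user $u$ that lies in some core has $x_u^0<1/2$ and
$$\sum_{v:\,u\in C_v}p_v\le2\,\partial_uF(x^0). \tag{6}$$
Good cores avoid $V_{\rm hi}$, so (6) proves the bound by $\Delta$.

Suppose $V_{\rm hi}\neq\emptyset$, and put $b=\min\{1/2,\ \tau k/|V_{\rm hi}|\}$. The point
$$y=\Big(1-\frac{b|V_{\rm hi}|}{\tau k}\Big)x^0+b\mathbf 1_{V_{\rm hi}}$$
lies in $X$. Since $\langle\nabla F(x^0),x^0\rangle\le F(x^0)\le5M/4$, the stopping condition for $x^0$ gives
$$\varepsilon k\ge b\sum_{u\in V_{\rm hi}}\big(\partial_uF(x^0)-5B\big)\ge\frac b2\sum_{u\in V_{\rm hi}}\partial_uF(x^0).$$
If $b<1/2$, the right side exceeds $M$, which is impossible. So $b=1/2$, and by (6) the roots whose cores meet $V_{\rm hi}$ have $\sum p_v\le8\varepsilon k$. The other two kinds of bad roots have $\sum p_v^2\lesssim Jg$ by (4).

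Let $v$ be good. A union bound conditional on $\mathcal E_v$ gives (5). For a single $u\in C_v$, it gives $\Pr[u\in R_v,\ x(R_v)\le1/2\mid\mathcal E_v]\ge1/2$. Multiplying by $x_u$ and summing over $C_v$ shows that $x(C_v)\le1$. Finally, $p_v/\Delta\ge q/80\ge2^{-\ell}$. □

### 5.2 Collective Influence of Tuples

**Definition 2 (Collective influence of a tuple).** For a nonempty tuple $s$, let
$$D(s)=\sum_{v\text{ good}:\ s\subseteq C_v}p_v .$$
Put $\bar D(s)=\Delta$ if $s$ has length one, and $\bar D(s)=D(s)$ otherwise. For $s$ of length at least two, define
$$W(s)=\frac{D(s)}{\max\sqrt{\bar D(s')\bar D(s'')}} .$$
The maximum is over all splits of the positions of $s$ into two nonempty subtuples $s'$ and $s''$. We set $W(s)=0$ if $D(s)=0$.

Extending a tuple cannot increase $D$, and $D\le\bar D\le\Delta$. In particular, $W\le1$.

Let $\mu'$ be the restriction of $\mu$ to the sets with $x(R)\le1/2$. Write $x^s=\prod_ix_{s_i}$, and define
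$$Y_j=\sum_{s\in V^j}x^s\,W(s)\,\mu'(s\subseteq R),\qquad \Theta=\Delta^{-1/2}\sum_{v\text{ good}}p_v^{3/2}.$$

**Lemma 6.** $\max_{2\le j\le J}Y_j\ge16^{-J}\Theta/8$.

*Proof.* Fix a good root $v$ and a tuple $s\in C_v^J$. Put $\rho=p_v/\Delta$ and $\omega=\sqrt\rho/2$. We first show that $W(s_I)\ge\omega$ for some $I\subseteq[J]$ with $|I|\ge2$.

Suppose not, and put $a(I)=\bar D(s_I)/\Delta\in[\rho,1]$. Every $I$ with $|I|\ge2$ then has a split $I_1,I_2$ with
$$a(I)<\omega\sqrt{a(I_1)a(I_2)}\le\omega .$$
If both parts had size at least two, we would get $a(I)<\omega^2<\rho$. So one part is a singleton, and $a(I)<\omega\sqrt{a(I\setminus\{i\})}$ for some $i$. By induction, $a(I)\le\omega^{2-2^{2-|I|}}$. Taking $I=[J]$ gives
$$\rho\le\frac\rho4\,(1/\omega)^{2^{2-J}} .$$
This is impossible, because $\log_2(1/\omega)\le1+\ell/2<2^{J-1}$.

By (5), $\mu'(s\subseteq R)\ge D(s)/4$ for tuples of length at most $J$. Using $1/8\le x(C_v)\le1$, we obtain
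$$\sum_{j=2}^J\binom JjY_j\ge\frac14\sum_{v\text{ good}}p_v\sum_{s\in C_v^J}x^s\sum_{|I|\ge2}W(s_I)\ge\frac{8^{-J}}8\,\Theta .$$
The binomial coefficients sum to at most $2^J$. □

### 5.3 The Gain of the Second Stage

**Lemma 7.** $\mathbb EZ\ge F(x)-\beta M-\mu(x(R)>1/2)-5\varepsilon M+\ell^{-4J}\Theta$.

*Proof.* Choose $j\in\{2,\dots,J\}$ to maximize $Y_j$. Put $d=j-1$ and $\theta=\ell^{-J}/16$. We construct a second-stage vector $x'$ that is correlated with $H$, and bound $\mathbb E\Lambda(H,x')$ from below.

*Construction.* For $i\in[J]$ and $u\in V$, take independent variables $\chi_{i,u}\in\{-1,0,1\}$, where each nonzero value has probability $x_u/(2J)$. The set $H=\{u:\chi_{i,u}=-1\text{ for some }i\}$ has the distribution used in Step 4.

For $t\in V^d$, put $\chi^t=\prod_{i\le d}\chi_{i,t_i}$, and define
$$\sigma_u^2=\sum_tW(u,t)^2|\chi^t|,\qquad \varphi_u=\mathbf 1[\sigma_u^2\le12]\sum_tW(u,t)\chi^t .$$
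Let $\psi_u$ be $\theta\varphi_u$ clipped to $[-1/2,1/2]$, and set $x'_u=x_u(1/2+\psi_u)\in[0,1]$. Reversing all the signs $\chi_{1,\cdot}$ shows that $\mathbb E\psi_u=0$. Hence
$$\mathbb E(|H|+|x'|)\le\tau k. \tag{7}$$

*Clipping.* Bonami's inequality [17, Theorem 9.21] states that a polynomial $P$ of degree $d$ in independent uniform signs satisfies $\|P\|_\ell\le(\ell-1)^{d/2}\|P\|_2$. Apply it conditionally on all the magnitudes $|\chi_{i,u}|$. This gives
$$\mathbb E|\theta\varphi_u-\psi_u|\le\mathbb E|2\theta\varphi_u|^\ell\le\big(2\theta\ell^{J/2}\sqrt{12}\big)^\ell\le\varepsilon .$$

Fix $R$ with $x(R)\le1/2$. Write $z=\mathbf 1[R\cap H=\emptyset]$ and $\eta=\theta\sum_{u\in R}x_u\varphi_u$. For real $a$ and $|b|\le1/4$, we have
$$e^{-b}\le1-b+b^2\le1-a+a^2+2|a-b| .$$
Use this with $a=\eta$ and $b=\sum_{u\in R}x_u\psi_u$. Since $\mathbb Ez\le e^{-x(R)/2}$, we get
$$\mathbb E\big[ze^{-x'(R)}\big]\le e^{-x(R)}-e^{-x(R)/2}\,\mathbb E[z\eta]+\mathbb E\eta^2+2\varepsilon x(R). \tag{8}$$

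*The linear term.* We bound $\mathbb E\big[z\chi^t\,\mathbf 1[\sigma_u^2\le12]\big]$ for each $t$. If some $t_i\notin R$, reversing the sign of $\chi_{i,t_i}$ shows that this expectation is zero.

If $t\subseteq R$, then $z\chi^t$ vanishes unless $\chi_{i,t_i}=1$ for all $i\le d$. This event has probability $(2J)^{-d}x^t$, and we condition on it. Then $z=0$ has probability at most $x(R)/2\le1/4$.

To bound the conditional mean of $\sigma_u^2$, group the tuples $t'$ by the set $I$ of positions where they agree with $t$. The group $I=[d]$ contributes at most 1. For any other $I$, split $(u,t')$ into $(u,t_I)$ and $t'_{I^c}$. Whenever $D(u,t')>0$, this gives
$$W(u,t')^2\le\frac{D(u,t')^2}{D(u,t_I)\,D(t'_{I^c})}\le\frac{D(u,t')}{D(u,t_I)} .$$
Since $x(C_v)\le1$ for good roots,
$$\sum_{t':\,t'_I=t_I}x^{t'_{I^c}}D(u,t')\le D(u,t_I).$$
The group therefore contributes at most $J^{-(d-|I|)}$. Summing over $I$ bounds the conditional mean by $(1+1/J)^d\le e$. By Markov's inequality, $\sigma_u^2>12$ has conditional probability below $1/4$.

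It follows that
$$\mathbb E[z\varphi_u]\ge\tfrac12(2J)^{-d}\sum_{t\subseteq R}x^tW(u,t).$$
Since $e^{-x(R)/2}\ge3/4$ and $2J\le\ell$,
$$\int e^{-x(R)/2}\,\mathbb E[z\eta]\,d\mu'\ge\tfrac38\,\theta\,\ell^{-J}Y_j. \tag{9}$$

*The quadratic term.* Given the magnitudes, distinct monomials $\chi^t$ are orthogonal. All weights are nonnegative, so dropping the indicators in $\varphi_u$ gives
$$\mathbb E\eta^2\le\theta^2\sum_tx^t\Big(\sum_{u\in R}x_uW(u,t)\Big)^2 .$$
Only tuples with $D(t)>0$ contribute, and for them $W(u,t)\le D(u,t)/\sqrt{\Delta D(t)}$. By Cauchy–Schwarz,
$$\Big(\sum_{u\in R}x_uD(u,t)\Big)^2=\Big(\sum_{v\text{ good}:\,t\subseteq C_v}p_v\,x(R\cap C_v)\Big)^2\le D(t)\sum_{v\text{ good}:\,t\subseteq C_v}p_v\,x(R\cap C_v)^2 .$$
Sum over $t$ and use $x(C_v)\le1$. Since $W(u,u')=D(u,u')/\Delta$ for pairs, we obtain
$$\int\mathbb E\eta^2\,d\mu'\le\frac{\theta^2}\Delta\sum_{v\text{ good}}p_v\int x(R\cap C_v)^2\,d\mu'=\theta^2Y_2\le\theta^2Y_j. \tag{10}$$

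*Combining the terms.* By Lemma 6, the gain in (9) exceeds the loss in (10) by at least
$$\ell^{-2J}Y_j/64\ge\ell^{-2J}16^{-J}\Theta/512\ge\ell^{-4J}\Theta .$$
Also $\int x(R)\,d\mu'\le2F(x)\le5M/2$. The sets with $x(R)>1/2$ contribute at most their measure to $F(x)$, and a nonnegative amount to $F_H(x')$. Integrating (8) and using (7) proves the lemma. □

### 5.4 Proof of Theorem 1 and Corollary 1

Put $\Gamma=\ell^{5J}g$. By (3), (4) and Lemma 7,
$$\Theta\lesssim\Gamma,\qquad Jg\le\Gamma .$$

We first show that $\Gamma\gtrsim k$. If $x(V\setminus U)\ge\tau k/2$, this follows from (4). Otherwise $\|x\|_2^2\ge(\tau k/2)^2/|U|$, and (2) and (4) give $Mk/|U|\lesssim\Gamma$. No root in $U$ is light, so Lemma 5 yields
$$|U|\lesssim\sum_{v\text{ bad}}p_v^2+\sum_{v\text{ good}}p_v^{3/2}\lesssim\sqrt B\,\Gamma .$$
Hence $\Gamma^2\gtrsim Mk/\sqrt B\ge k^2$.

We next show that $\Gamma\gtrsim\sqrt q\,M$. The light roots have $\sum p_v\le M/4$, so one of three cases holds.

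- All roots together have $\sum p_v<3M/4$. Then $g\gtrsim M$ by Lemma 4.
- The bad roots have $\sum p_v\ge M/4$. Then $\Gamma\gtrsim M^2/N$ by Cauchy–Schwarz and Lemma 5. Multiplying by $\Gamma\gtrsim k$ gives $\Gamma^2\gtrsim qM^2$.
- The good roots have $\sum p_v\ge M/4$. Then Hölder's inequality gives $\Theta\gtrsim M^{3/2}/\sqrt{NB}=\sqrt q\,M$.

Thus $g\ge\alpha M$, where $\alpha=c\,\ell^{-5J}\sqrt q$ and $c\in(0,1/2]$ is an absolute constant independent of $C_0$. We have $\varepsilon\le2^{-\ell/2}\sqrt q$ and $\ell^{5J}=e^{O(\ln^2\ell)}$. We can therefore choose $C_0$ so that $\varepsilon\le\alpha/100$ for every $q$.

It follows that $\Lambda^*\ge\alpha M/2$. By Lemma 2, the output has $f(S)\ge(1-1/e+\alpha/(2e))M$. Lemma 1(i) reduces the ratio by at most $4\varepsilon$, so
$$Q(S)\ge(1-1/e+\alpha/10)\,\mathrm{OPT}.$$
Since $\ln\ell=O(\ln\ln(16/q))$, this is the claimed ratio. The two failure probabilities sum to at most $1/N$, which proves Theorem 1.

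For the corollary, Theorem 1 suffices when $k\ge N^{1/3}$. Otherwise $\varepsilon\le2^{-C_0}q\le2^{-C_0}/k$. The set $\mathrm{Complete}(\emptyset)$ then has ratio at least
$$1-(1-1/k)^k-4\varepsilon\ge1-1/e+1/(10k).\qquad\square$$

## 6 Limits of Approximation

We use the Unique Games Conjecture in the following standard form [19], [20]. A game is a bipartite graph whose right vertices all have the same degree. Each edge $(a,b)$, with $b$ on the right, carries a permutation $\pi$ of $[n]$. The edge is satisfied when $\pi$ maps the label of $b$ to the label of $a$. For every $\delta>0$ there is an $n$ for which it is NP-hard to distinguish games of value at least $1-\delta$ from games of value at most $\delta$.

**Lemma 8.** *Assume the conjecture and fix a prime $r$. Given a set $\Omega$ of size $rk$ and an explicit distribution of subsets $R\subseteq\Omega$, it is NP-hard to distinguish the following cases.*

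- *Yes: some $k$-set meets $R$ with probability at least $1-3/r$.*
- *No: every set of size at most $k$ meets $R$ with probability at most $1-1/e+3/r$.*

*We may require $k$ to be divisible by any fixed integer.*

*Proof.* We adapt the test of [21]. Define a distribution $\nu$ on $\mathbb F_r^r$ as follows. With probability $1/r$, output a uniform vector. Otherwise, output $(c_0+jc_1)_{j\in\mathbb F_r}$ for uniform $c_0,c_1\in\mathbb F_r$. This distribution has full support, and its coordinates are uniform and pairwise independent. Generate vectors $y^j\in\mathbb F_r^n$, for $j\in\mathbb F_r$, by drawing $(y^j_i)_j$ from $\nu$ independently for each $i$.

We use the following case of Mossel's theorem [22], as stated in [21, Theorem 2.5]. There are $d$ and $\eta>0$, depending only on $r$, such that every $h:\mathbb F_r^n\to[0,1]$ whose degree-$d$ influences are all below $\eta$ satisfies
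$$\Big|\mathbb E\prod_jh(y^j)-(\mathbb Eh)^r\Big|\le1/r .$$
Take $\delta=\min\{r^{-2},\ \eta^2/(4dr)\}$.

Let $\Omega$ consist of all pairs $(b,y)$, where $b$ is a right vertex and $y\in\mathbb F_r^n$. Choose a left vertex $a$ with probability proportional to its degree. Choose $r$ independent uniform edges $(a,b_j)$ at $a$, with permutations $\pi_j$. Output
$$R=\{(b_j,\ y^j\circ\pi_j):j\in\mathbb F_r\}.$$
This distribution has support of polynomial size. Taking disjoint copies of the game gives the divisibility condition.

Suppose a labeling satisfies a $1-\delta$ fraction of the edges. Select the $k$ pairs $(b,y)$ in which $y$ vanishes at the label of $b$. All $r$ chosen edges are satisfied with probability at least $1-1/r$. Some $y^j$ vanishes at the label of $a$ with probability at least $1-2/r$. This gives the Yes case.

Now suppose the game has value at most $\delta$, and let $|S|\le k$. Put $h_b(y)=\mathbf 1[(b,y)\notin S]$, and let $h_a(y)$ be the average of $h_b(y\circ\pi)$ over the edges at $a$. Then $R$ misses $S$ with probability $\mathbb E_a\mathbb E\prod_jh_a(y^j)$.

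Suppose $h_a$ has a coordinate with degree-$d$ influence at least $\eta$, and label $a$ by it. By convexity, for at least an $\eta/2$ fraction of the edges at $a$, the matching coordinate of $h_b$ has degree-$d$ influence at least $\eta/2$. Each $h_b$ has at most $2d/\eta$ such coordinates, and we label $b$ by a random one. Since the game has value at most $\delta$, such vertices $a$ have total probability at most $4d\delta/\eta^2\le1/r$.

Regularity gives $\mathbb E_a\mathbb Eh_a\ge1-1/r$. By Mossel's theorem and Jensen's inequality, $R$ misses $S$ with probability at least
$$(1-1/r)^r-2/r\ge1/e-3/r.\qquad\square$$

*Proof of Theorem 2.* Take $k$ divisible by the numerator of $q$. The network consists of the users $\Omega$, which have no incoming edges, and $m=k/q-rk$ further users, which have no outgoing edges. Its seed fraction is exactly $q$. In both parts below, $m\ge k/(2q)$ for small $q$.

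For (a), choose a prime $r\in[q^{-1/2},2q^{-1/2}]$. Each further user draws an independent copy of $R$ and receives an edge of weight 1 from each member. There are at most $(er)^k$ subsets of $\Omega$ of size at most $k$. By Hoeffding's inequality, with probability at least $0.9$, each of them reaches a fraction of the further users that is within
$$\zeta=\sqrt{\frac{k\ln(er)+3}{2m}}=O\big(\sqrt{q\ln(1/q)}\big)$$
of its probability of meeting $R$. Then $\mathrm{OPT}\ge m(1-3/r-\zeta)$ in the Yes case, while $\mathrm{OPT}\le k+m(1-1/e+3/r+\zeta)$ in the No case. The ratio of these bounds is $1-1/e+O(\sqrt{q\ln(1/q)})$.

For (b), choose a prime $r\in[1/(4q),1/(2q)]$. Give every further user the distribution of $R$ as its triggering distribution. The same bounds hold with $\zeta=0$, and their ratio is $1-1/e+O(q)$.

In both constructions, the influence of a given set can be computed exactly in polynomial time. An algorithm with a better ratio, repeated a constant number of times, would therefore decide the problem of Lemma 8 with bounded error. □

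## 7 Conclusion

Under independent cascading, a seed fraction $q$ allows a gain of $q^{1/2+o(1)}$ over $1-1/e$ on every network, in nearly linear time for fixed $q$. Under the stated complexity assumptions, the exponent is optimal and the triggering model allows only a gain of $O(q)$. Our two bounds for IC differ by a factor $e^{O((\ln\ln(1/q))^2)}$. We have not closed this gap, and we have not optimized the dependence of the running time on $q$.
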